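# The Minimax Training Time and Energy of Computation-aware Energy-harvesting Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In energy-harvesting federated learning (EHFL), every local step and every upload takes time and drains a battery that refills at random. Many schedulers have been proposed for this setting, but it is not known how fast the best one can be. We determine the minimax training time and the minimax network energy, up to logarithmic factors, for smooth strongly convex losses at high accuracy. The answer is a closed formula in the individual charging probabilities, the upload cost, the pipeline capacity, the gradient noise and the data heterogeneity. It separates the work that every client must do itself from the work that the network can share. We obtain it both for clients that only run plain local stochastic gradient descent (SGD) and for clients that run arbitrary programs. The matching scheduler, ProbeRelay, has no error floor, and the converse holds for every randomized scheduler. The formula gives the optimal pipeline capacity and the optimal length of local training.

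## I. Introduction

Federated learning [2] moves training onto edge devices. When these devices live on harvested energy, the server must decide who trains, for how long, and from which model.

Jeong and Pappas [1] model this problem with local training that occupies many slots and uses energy in each of them. Their scheduler, PipeCycle, keeps several groups active and relays models between them. Its convergence bound contains a term that does not decay with the number of aggregations, and its pipeline capacity is chosen by optimizing an upper bound. Unequal charging probabilities are left open. Without a converse, one cannot tell whether a better schedule would save a constant factor or orders of magnitude.

In this work, we find the best performance of any schedule. There are $N$ clients, client $i$ charges with probability $\delta_i$, and at most $G$ clients are active at once. Up to logarithmic factors, the optimal number of slots is

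$$
V\Big(\frac1{\min_i\delta_i}+\frac NG\Big)+W\Big(1+\frac1{\sum_i\delta_i}\Big)+Z\Big(\frac1{N^2}\sum_i\frac1{\delta_i}+\frac1G\Big). \tag{1}
$$

The three costs are given in Section V.

- $V$ is the upload energy that every client must pay itself. It depends on how much the curvature of the losses varies, and not on their condition number.
- $W$ is the sequential work caused by ill-conditioning and client drift. Relaying lets the total harvest of the network pay for it, but no number of pipelines shortens it.
- $Z$ is the statistical cost.

The scheduler uses local training to measure curvature. Two sessions on one client, started from different models, drift in nearly the same way, so their difference reveals the action of the Hessian. Any client can make this measurement, and a long computation can therefore be relayed through whichever clients have energy.

Our results concern strongly convex losses and uncapped batteries. They do not cover the nonconvex losses allowed in [1], and we report no experiments.

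## II. Background and Related Work

### A. Energy Harvesting and Unequal Clients

Existing analyses of EHFL [1], [5], [6] and of cyclic or intermittent participation [3], [4] bound the error of particular methods.

The closest converses concern workers of unequal speed [7], [8]. They assume smoothness of the average loss only. With heterogeneous data, the whole optimization term is then paid at the speed of the slowest worker, and the noise term has the form that also appears in (1). The difficulty of improving on this is studied in [9]. Formula (1) identifies which part of the optimization term can be moved away from the slowest client.

### B. Local Training and Data Similarity

Plain local steps bias the fixed point of federated averaging [10], [11]. The usual remedies change the client's program [12], [13]. For identical clients, server momentum with $B$ plain local steps saves a factor $\sqrt B$ in rounds [14]. Our converse shows that, up to logarithms, no server saves more.

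Suppose that the client Hessians differ by at most $\tau$ and the loss is $\mu$-strongly convex. Then about $\sqrt{\tau/\mu}$ rounds are necessary [15]. Gradient sliding [16] attains this with optimal local work, but every client uploads in every round and one node does all that work. Client sampling needs about $N+N^{3/4}\sqrt{\tau/\mu}$ uploads [17], under an averaged similarity assumption weaker than ours. Capped participation is studied in [18].

Our proofs use several known ideas. The outer loop combines loopless Katyusha [19], [20] with minibatch proximal steps [21]. The inner solver uses the heavy-ball recursion [22] and repeated squaring as in [23]. The converse uses chains split between clients [15], orthogonal copies and random rotations [24], and gradients that reveal a coordinate only rarely [25].

The new results are the tight formula (1), a scheduler that meets all its terms at once with plain clients, and the converse for plain local training.

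## III. System Model

There are $N\ge2$ clients, and the goal is to find the minimizer $x^\star$ of $f=\frac1N\sum_if_i$ on $\mathbb R^d$, starting from $x_0=0$.

In each slot, client $i$ harvests one energy unit with probability $\delta_i\in(0,1]$, independently of everything else. Batteries start empty and have no cap, as in the battery recursion of [1]. A stochastic gradient takes one slot and one unit. An upload takes $c$ slots and $c$ units, for an integer $c\ge1$, and its content is fixed when it starts. The case in [1] is $c=1$ with equal $\delta_i$.

At most $G\in\{1,\dots,N\}$ clients are active in a slot. This corresponds to the number of groups times the group size in [1]. The server sees energy arrivals and uploads. Its computation and its downlink are free.

We consider two kinds of clients.

- **Plain clients** only run *sessions*. The server chooses a starting model, a learning rate in $(0,1/L]$, a number of steps $b$ and a batch size $m$. The client takes $b$ SGD steps and uploads the last iterate, at cost $bm+c$. The server may combine uploads in any way. This class contains FedAvg [2], cyclic participation [3], MIFA [4] and PipeCycle [1] with such learning rates.
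- **Programmable clients** evaluate gradients at any points, keep any state, and may decide for themselves when to upload. They may use everything the server has seen. Our scheduler sends one vector per upload, while the converse allows messages of any size.

A scheduler knows the constants of Section V. It *succeeds* if its output satisfies $\Pr[\|\hat x-x^\star\|\le\varepsilon]\ge2/3$ on every admissible instance in every dimension. Let $S^\star$ be the least horizon at which some scheduler succeeds. Let $E^\star$ be the least cap on the total energy spent under which some scheduler succeeds at some finite horizon.

## IV. Battery-aware EHFL with Relayed Probes

We describe ProbeRelay for plain clients. The constants $\mu,L,\sigma,\tau,\zeta,R$ are those of Section V, and $C$ is a large absolute constant. Set

$$
\lambda=400\tau(1+\log_2c)^2,\quad \gamma=\frac1{32(L+\lambda)},\quad \alpha=\sqrt{\frac\mu{2\lambda}},\quad q=\max\Big\{\alpha,\frac1{2\sqrt N}\Big\},
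$$

$$
T=\Big\lceil\frac C\alpha\log\frac R\varepsilon\Big\rceil,\qquad J=\Big\lceil C\log\frac{\lambda R}{\mu\varepsilon}\Big\rceil,\qquad \nu^2=\frac{\mu\lambda\varepsilon^2}{CTJ},
$$

$$
\delta_i'=\min\{\delta_i,G/N\},\qquad S_0=C\Big(cT+\frac{cqT}{\min_i\delta_i'}+\frac{T\sigma^2}{N^2\nu^2}\sum_i\frac1{\delta_i'}\Big).
$$

### A. Group Formation (Poorest-First)

Sort the clients by increasing $\delta_i'$ and let $k_i=\lceil cT/(\delta_i'S_0)\rceil$. The first unassigned client $i$ opens a group consisting of the next $k_i$ clients, itself included. If fewer than $k_i$ remain, they join the previous group.

Let $n_i$ be the size of the group containing $i$. A *poll* of client $i$ is a one-step session with batch size

$$
m_i=\big\lceil (S_0/T)\min\{1,\delta_i'n_i\}\big\rceil .
$$

From the upload, the server recovers a minibatch gradient at the starting model.

### B. Local Training as a Probe

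Let $B=2^K$ be the largest power of two such that

$$
B\le c,\qquad \lambda\gamma B\le1/32,\qquad \gamma(B-1)\zeta\le R/4. \tag{2}
$$

For $b\le B$, the procedure $\mathrm{Probe}(s,b)$ runs two $b$-step sessions with learning rate $\gamma$ on any one client. They start from $Rs/(2\|s\|)$ and from $0$. The procedure returns their difference multiplied by $2\|s\|/R$, and returns $0$ if $s=0$.

Probes use batch size $m=\lceil1600M\sigma^2/(\tau R)^2\rceil$, where $M$ is the total number of steps in all probes.

### C. Relay Across Clients

The procedure $\mathrm{Solve}(r)$ chains probes, each of which may use a different client. Put $\beta=\lambda\gamma B$. Let $\rho\in(0,1)$ satisfy $(1-\rho)^2=2\rho\beta$, and let $n_0=\lceil200/(1-\rho)\rceil$. Starting from $s_{-1}=s_0=0$, compute

$$
s_{k+1}=2\rho\big(\mathrm{Probe}(s_k,B)+r\big)-\rho^2s_{k-1},\qquad 0\le k<2n_0. \tag{3}
$$

Form the average $\bar s=n_0^{-2}\sum_{k=0}^{2n_0}\min\{k,2n_0-k\}\,s_k$. Then compute

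$$
d_0=\gamma\bar s,\qquad d_{k+1}=d_k+\mathrm{Probe}(d_k,2^k),\qquad 0\le k<K, \tag{4}
$$

and return $d_K$.

### D. Global Update

The server keeps three models $x,v,w$, all initially $0$. It also keeps an estimate $h_i$ of each $\nabla f_i(w)$, obtained by a poll. After an initial charging period, it performs $T$ rounds of the following steps and outputs $x$.

1. Set $y=\big[\alpha(1-\alpha)v+(q-\frac\alpha2)w+(1-q-\frac\alpha2)x\big]/(1-\alpha^2)$.
2. Draw one representative uniformly from each group, independently. Put $a_i=n_i/N$ for representatives and $a_i=0$ otherwise. Define
$$
F(u)=\sum_ia_if_i(u)-\sum_i\Big(a_i-\frac1N\Big)\langle h_i,u\rangle,\qquad r(u)=\nabla F(u)+\lambda(u-y).
$$
3. Start from $z=0$. Repeat $J$ times: poll the representatives at $z$ to get an estimate $\tilde r$ of $r(z)$, and set $z\leftarrow z-\mathrm{Solve}(\tilde r)$.
4. Poll them once more to get an estimate $g$ of $\nabla F(z)$.
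5. With probability $q$, set $w\leftarrow x$ and poll all clients to renew the $h_i$.
6. Set $x\leftarrow z$ and $v\leftarrow(1-\alpha)v+\alpha y-(2\alpha/\mu)g$.

## V. Convergence Analysis

**Assumption 1** (Smooth and strongly convex losses). Each $f_i$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$ and $\mu>0$. We write $\kappa=L/\mu$.

**Assumption 2** (Stochastic gradients). Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$, where $\sigma>0$.

**Assumption 3** (Heterogeneity on the search region). There are $R,\zeta>0$, $\tau\in[\mu,L]$ and an unknown matrix $0\preceq H\preceq LI$ such that $\|\nabla f(0)\|\le\mu R/1000$ and, for all $i$,

$$
\|\nabla f_i(x^\star)\|\le\zeta,\qquad \|\nabla^2f_i(x)-H\|\le\tau\quad\text{whenever }\|x\|\le R.
$$

Every problem satisfying Assumption 1 satisfies Assumption 3 with $\tau=L$ and suitable $R,\zeta$. For quadratic losses, $\tau$ is the usual Hessian dissimilarity. For other losses it also bounds the variation of the Hessian over the search region. Label skew enters through $\zeta$, which may be arbitrarily large.

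Define $\ell=\min\{L,\tau+\zeta/R\}$ and

$$
V=c\Big(1+\sqrt{\frac\tau{N\mu}}\Big),\qquad Z=\frac{\sigma^2}{\mu^2\varepsilon^2},\qquad
W=\begin{cases}\sqrt{c\kappa}+c\sqrt{\ell/\mu}&\text{for plain clients,}\\[2pt] \sqrt\kappa+c\sqrt{\tau/\mu}&\text{for programmable clients.}\end{cases}
$$

The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $N$, $\kappa$, $c$, $1/\min_i\delta_i$, $R/\varepsilon$ and $\max\{LR/\sigma,\sigma/(LR)\}$. They hide no dependence on $d$.

**Theorem 1** (Minimax training time). There is an absolute constant $c_0>0$ such that the following holds under Assumptions 1–3. If

$$
\varepsilon\le \frac{c_0\min\{R,\zeta/\mu\}}{N\kappa},
$$

then, for both kinds of clients,

$$
S^\star=\tilde\Theta\Bigg(V\Big(\frac1{\min_i\delta_i}+\frac NG\Big)+W\Big(1+\frac1{\sum_i\delta_i}\Big)+Z\Big(\frac1{N^2}\sum_i\frac1{\delta_i}+\frac1G\Big)\Bigg).
$$

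*Proof.* See Appendix B-B.

The two values of $W$ give the full price of keeping clients plain. The condition number is multiplied by $c$, and the dissimilarity $\tau$ grows by $\zeta/R$, the rate at which a client drifts out of the search region. Neither penalty is paid at the charging rate of the poorest client.

**Corollary 1** (System-level bounds). Under the conditions of Theorem 1,

$$
E^\star=\tilde\Theta(NV+W+Z).
$$

If all clients have the same charging probability $\delta$, then

$$
S^\star=\tilde\Theta\Big(W+\frac{E^\star}{\min\{G,N\delta\}}\Big).
$$

*Proof.* See Appendix B-C.

**Remark** (Optimal $G$ and $B$). With equal charging probabilities, the smallest pipeline capacity that attains the best training time, up to logarithmic factors, is

$$
G^\star=\tilde\Theta\big(1+\min\{N\delta,\ E^\star/W\}\big).
$$

For plain clients, let $B^\star=\min\{c,L/\ell\}$, so that $W=\Theta(c\sqrt{\kappa/B^\star})$. Sessions of $\tilde O(B^\star)$ steps attain Theorem 1. If sessions are limited to $B'\le B^\star$ steps, the lower bound holds with $W$ increased to $c\sqrt{\kappa/B'}$. In particular, one-step sessions are optimal when $c=1$, and longer sessions help only when uploads are more expensive than steps.

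*Proof.* See Appendix B-D.

## VI. Conclusions

We determined the training time and energy of computation-aware EHFL with unequal charging probabilities, up to logarithmic factors. Plain local training has no unavoidable error floor. Relaying lets the network pool its harvest for the sequential work. With equal charging probabilities, concurrency beyond the total harvest rate brings no further gain.

Several cases remain open. These are nonconvex losses, low accuracy, and losses whose Hessians agree across clients but vary strongly in space. The converse also holds for finite batteries, but our scheduler stores energy before training and has not been shown to match it there.

## Appendix A. Preliminaries

Write $\mathcal S$ for the expression (1), and put $D=R/20$ and $A=I-\gamma H$. Strong convexity gives $\|x^\star\|\le R/1000$. We use the dual pair of norms

$$
\|u\|_H^2=\langle u,(H+\lambda I)u\rangle,\qquad \|u\|_*^2=\langle u,(H+\lambda I)^{-1}u\rangle\le\|u\|^2/\lambda .
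$$

For a convex function $\phi$, let $\mathcal D_\phi(u,z)=\phi(u)-\phi(z)-\langle\nabla\phi(z),u-z\rangle$.

### A. The Truncated Run

We analyze a run of ProbeRelay in which the following sampling errors are replaced by zero:

- an error in a probe's minibatch gradient, if its norm exceeds $\tau R/4$;
- an error in $h_i$ or in $\tilde r$, if its norm exceeds $\lambda D$.

The estimate $g$ is left unchanged, so it stays unbiased. Lemmas 2–4 concern this run.

### B. The Hard Instances

Fix a link strength $a\ge16\mu$. Put $n=\lfloor\frac12\sqrt{a/\mu}\rfloor$ and $\xi_0=8\varepsilon/\sqrt n$. For $\xi\in\mathbb R^n$, client $i$ holds the chain

$$
Q_i(\xi)=\frac a2\sum_{k=1}^n\omega_{ik}(\xi_k-\xi_{k-1})^2,\qquad \omega_{ik}\ge0,\quad \frac1N\sum_i\omega_{ik}=1 .
$$

We also allow $Q_i$ to be a sum of $N$ such copies on disjoint coordinates, each with its own weights. Let $\Lambda=a\max\omega_{ik}$.

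Fix a unit vector $e$. Let $U$ have uniformly random orthonormal columns orthogonal to $e$, one for each coordinate. Within a copy we call these columns $u_1,\dots,u_n$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Fix a function $\psi$ that vanishes on $[0,1]$, with $\psi''$ continuous, $0\le\psi''\le6$, and $\psi''=6$ on $[3/2,\infty)$. For tilts $t_i$ with $\sum_it_i=0$ and $|t_i|\le\zeta/2$, define

$$
f_i(x)=\frac\mu2\|x\|^2+\chi\Big(\frac{\|x\|}R\Big)Q_i(U^\top x)+C_1\Lambda R^2\psi\Big(\frac{\|x\|}R\Big)+t_i\langle e,x\rangle ,
$$

where $C_1$ is a large absolute constant. With $s=\|x\|/R$ and $\xi=U^\top x$,

$$
\nabla f_i(x)=\varrho\,x+\chi(s)U\nabla Q_i(\xi)+t_ie,\qquad \varrho=\mu+\frac{\chi'(s)Q_i(\xi)}{R^2s}+\frac{C_1\Lambda\psi'(s)}s. \tag{5}
$$

Consider a scheduler that spends at most $E$ units in total. Put

$$
\pi=\frac1{20E},\qquad \theta=\frac{\min\{\sigma\sqrt\pi/L,\ \varepsilon\}}{C_1\sqrt{Nn}},\qquad \eta=\frac\theta{12R}.
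$$

Let $\hat\xi$ be $\xi$ with all entries of modulus at most $\theta$ set to zero. Let $\hat g_i(x)$ be (5) evaluated with $\hat\xi$ in place of $\xi$. The stochastic gradient equals $\hat g_i$ with probability $1-\pi$, and $\hat g_i+(\nabla f_i-\hat g_i)/\pi$ otherwise.

## Appendix B. Convergence Analyses

### A. Lemmas

**Lemma 1** (Groups). The groups satisfy:

(a) $n_i\le1/q$, and $n_i\le qN/128$ whenever $n_i>1$;

(b) $m_i+c\le3(S_0/T)\min\{1,\delta_i'n_i\}$;

(c) $\sum_in_i\sigma^2/(N^2m_i)\le\nu^2$.

*Proof.* (a) We have $k_i\le\lceil1/(Cq)\rceil\le N$. A group with more than one member therefore has size at most $4/(Cq)$. Since $q^2N\ge1/4$, this is at most $16qN/C$.

(b) We have $n_i\ge k_i$ and $S_0\ge cT$, so $(S_0/T)\min\{1,\delta_i'n_i\}\ge c\ge1$.

(c) The sum $\sum_in_i$ is the sum of the squared group sizes. The first and last groups contribute at most $2/q^2\le8N$. Any other group, of size $k$, follows a group with at least $k$ members, each of which has $k\le k_i\le2/\delta_i'$. Hence $\sum_in_i\le10\sum_i1/\delta_i'$, and

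$$
\sum_i\frac{n_i}{m_i}\le\frac T{S_0}\sum_i\Big(n_i+\frac1{\delta_i'}\Big)\le\frac{11T}{S_0}\sum_i\frac1{\delta_i'} .
$$

The definition of $S_0$ gives (c). ∎

By (c), each estimate $\tilde r$ or $g$ has mean squared error at most $\nu^2$, averaged over the representatives. The quantity $\Upsilon=N^{-2}\sum_in_i\|h_i-\nabla f_i(w)\|^2$ also has mean at most $\nu^2$ in every round, because the coins in step 5 are independent of the sampling errors.

**Lemma 2** (Accuracy of a probe). On any client and for $b\le B$, the error $\epsilon=\mathrm{Probe}(s,b)-A^bs$ satisfies

$$
\|\epsilon\|\le3\tau\gamma b\|s\|,\qquad \|(H+\lambda I)\epsilon\|\le6\tau(1+\log_2c)\|s\| .
$$

*Proof.* By homogeneity take $\|s\|=1$. An exact gradient step is nonexpansive and moves $x^\star$ by at most $\gamma\zeta$. By (2), the iterates of both sessions at steps $t<b$ therefore have norm at most

$$
R/2+2\|x^\star\|+t\gamma(\zeta+\tau R/4)\le R .
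$$

Let $\Delta_t$ be their difference multiplied by $2/R$. Assumption 3 gives $\Delta_{t+1}=A\Delta_t+\gamma\epsilon_t$ with $\|\epsilon_t\|\le\tau\|\Delta_t\|+\tau$. Since $3\tau\gamma B\le1$, induction gives $\|\Delta_t\|\le2$ and $\|\epsilon_t\|\le3\tau$.

Now $\epsilon=\gamma\sum_{j=1}^bA^{j-1}\epsilon_{b-j}$. Both bounds follow from $\|A\|\le1$, $\|\gamma HA^{j-1}\|\le1/j$ and (2). ∎

**Lemma 3** (Accuracy of the relay). For any assignment of probes to clients,

$$
\|(H+\lambda I)\,\mathrm{Solve}(r)-r\|\le\|r\|/8 .
$$

*Proof.* Put $X=A^B$ and $Y=(1+\beta)I-X$. By Lemma 2, $\mathrm{Probe}(s_k,B)=Xs_k+\epsilon_k$ with $\|\epsilon_k\|\le(3\tau/\lambda)\beta\|s_k\|$. Recursion (3) has the solution

$$
s_{k+1}=2\rho\sum_{j=0}^k\rho^j\,\mathsf U_j(X)(r+\epsilon_{k-j}),
$$

where $\mathsf U_j$ is the Chebyshev polynomial of the second kind. We have $\|\mathsf U_j(X)\|\le j+1$ and $2\rho\sum_j(j+1)\rho^j=1/\beta$. Induction gives $\|s_k\|\le2\|r\|/\beta$ and $\|\epsilon_k\|\le0.015\|r\|$.

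Rearranging (3),

$$
2\rho(Ys_k-r-\epsilon_k)=-(s_{k+1}-2s_k+s_{k-1})-(1-\rho^2)(s_k-s_{k-1}).
$$

Average this identity with the weights that define $\bar s$. The second differences sum to $(s_{2n_0}-2s_{n_0})/n_0^2$. The weights have total variation $2/n_0$, which bounds the first differences by summation by parts. Thus

$$
\|Y\bar s-r\|\le\Big(0.015+\frac6{n_0^2(1-\rho)^2}+\frac8{n_0(1-\rho)}\Big)\|r\|\le0.056\|r\| .
$$

Without errors, (4) applies the matrix $P=\gamma\prod_{k<K}(I+A^{2^k})=\gamma\sum_{t<B}A^t$. It satisfies $HP=I-X$ and $0\preceq\gamma BI-P\preceq\gamma B(I-X)$. All these matrices commute, so

$$
\|(H+\lambda I)P\bar s-Y\bar s\|\le\beta\|Y\bar s\|\le0.033\|r\| .
$$

Finally, Lemma 2 gives $\|d_{k+1}\|\le(2+3\tau\gamma2^k)\|d_k\|$, so $\|d_k\|\le2^{k+1}\gamma\|\bar s\|$. The error made at stage $k$ is later multiplied by a matrix that commutes with $H$ and has norm at most $2^{K-1-k}$. Hence

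$$
\|(H+\lambda I)(d_K-P\bar s)\|\le6\tau(1+\log_2c)K\gamma B\|\bar s\|\le0.03\|r\| .
$$

The three bounds add up to less than $\|r\|/8$. ∎

**Lemma 4** (Progress in one round). Let

$$
\Phi=f(x)+f(w)-2f(x^\star)+\frac\mu4\|v-x^\star\|^2 .
$$

If $\Phi\le\mu D^2/16$ at the start of a round, then its next value satisfies, conditionally on the past,

$$
\mathbb E\,\Phi^+\le(1-\alpha/2)\Phi+O\big((\nu^2+\Upsilon)/\lambda\big).
$$

The implied constant does not depend on $C$.

*Proof.* The hypothesis gives $\|x\|,\|v\|,\|w\|,\|y\|\le D$. Since $\sum_ia_i=1$ and $\mathbb Ea_i=1/N$, the function $F$ is $\mu$-strongly convex and $\mathbb EF=f$. Its Hessian is within $\tau$ of $H$ on the ball of radius $R$.

*Step 1: the inner iteration.* We have

$$
\nabla F(0)-\nabla f(0)=\sum_i(a_i-1/N)(\nabla f_i(0)-h_i).
$$

Each vector $\nabla f_i(0)-h_i$ is within $(\tau+\lambda)D$ of $-Hw$. The coefficients sum to zero, and their absolute values sum to at most $2$. It follows that $\|r(0)\|\le4\lambda D$.

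Suppose that $\|r(z)\|\le4\lambda D$. Strong monotonicity of $r$ gives $\|z\|\le8D$, and Lemma 3 gives $\|\mathrm{Solve}(\tilde r)\|\le9\|\tilde r\|/(8\lambda)\le6D$. The step to the next point $z'$ therefore stays in the ball, and

$$
\|r(z')\|\le\|\tilde r-r(z)\|+\Big(\frac18+\frac{9\tau}{8\lambda}\Big)\|\tilde r\|\le\frac12\|r(z)\|+2\|\tilde r-r(z)\| .
$$

The right side is again at most $4\lambda D$. The choice of $J$ gives $2^{-J}4\lambda D\le\nu$. By Minkowski's inequality, the final point $z$ satisfies $\mathbb E\|r(z)\|^2\le25\nu^2$. It also satisfies $\|z\|\le8D$.

*Step 2: the effect of sampling.* Let $p$ solve $\nabla f(p)+\lambda(p-y)=0$. This point does not depend on the representatives, and $\|p\|\le3D$ because $\|p-x^\star\|\le\|y-x^\star\|$. Put $\Xi=\|r(p)\|_*^2+\|r(z)\|_*^2$.

On the ball, the Jacobian of $r$ is at least $(H+\lambda I)/2$. Hence

$$
\|z-p\|_H\le2\big(\|r(p)\|_*+\|r(z)\|_*\big),\qquad \|z-p\|_H^2\le8\Xi .
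$$

At $p$, the function $F-f$ has mean zero and gradient $r(p)$. Its Hessian has norm at most $2\tau$ on the ball. Therefore

$$
\mathbb E[f(z)-F(z)]\le\mathbb E\big[\|r(p)\|_*\|z-p\|_H+\tau\|z-p\|^2\big]\le4\,\mathbb E\,\Xi. \tag{6}
$$

*Step 3: the variance.* Groups are sampled independently, and singletons contribute no variance. Lemma 1(a) gives

$$
\mathbb E\|r(p)\|_*^2\le\frac q{64}\,\mathbb E\sum_ia_i\|\nabla f_i(p)-\nabla f_i(w)\|_*^2+\frac{2\Upsilon}\lambda .
$$

On the ball, $0\preceq\nabla^2f_i\preceq H+\lambda I$. This implies

$$
\|\nabla f_i(p)-\nabla f_i(z)\|_*\le\|z-p\|_H,\qquad \|\nabla f_i(w)-\nabla f_i(z)\|_*^2\le2\mathcal D_{f_i}(w,z).
$$

For the second inequality, apply the descent lemma to the nonnegative function $\mathcal D_{f_i}(\cdot,z)$, stepping from $w$ by $-(H+\lambda I)^{-1}(\nabla f_i(w)-\nabla f_i(z))$. This step has length at most $2\|w-z\|\le18D$, so it stays in the ball.

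Combining these bounds,

$$
\mathbb E\,\Xi\le\frac q{64}\,\mathbb E\big[4\mathcal D_F(w,z)+16\Xi\big]+\frac{2\Upsilon+25\nu^2}\lambda .
$$

Since $q\le1/2$, this gives

$$
4\,\mathbb E\,\Xi\le\frac q2\,\mathbb E\,\mathcal D_F(w,z)+O\big((\nu^2+\Upsilon)/\lambda\big). \tag{7}
$$

*Step 4: acceleration.* For any fixed $u$,

$$
f(u)=\mathbb E\big[F(z)+\langle\nabla F(z),u-z\rangle+\mathcal D_F(u,z)\big].
$$

Also, $2\lambda\langle\nabla F(z),y-z\rangle=\|\nabla F(z)\|^2+\lambda^2\|z-y\|^2-\|r(z)\|^2$. The estimate $g$ is unbiased with mean squared error at most $\nu^2$. Together with (6) and (7), these facts give

$$
\mathbb Ef(z)\le f(u)+\langle\mathbb Eg,y-u\rangle-\mathbb E\Big[\frac{\|g\|^2}{2\lambda}+\frac\lambda2\|z-y\|^2+\mathcal D_F(u,z)-\frac q2\mathcal D_F(w,z)\Big]+O\Big(\frac{\nu^2+\Upsilon}\lambda\Big).
$$

Average this over $u=x^\star,w,x$ with weights $\alpha$, $q-\frac\alpha2$ and $1-q-\frac\alpha2$. Let $\bar u$ be the corresponding average of these points. The terms in $\mathcal D_F(w,z)$ can be dropped, since $q-\frac\alpha2\ge\frac q2$. Moreover,

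$$
\alpha\mathcal D_F(x^\star,z)+\frac\lambda2\|z-y\|^2\ge\frac{\alpha\mu}4\|y-x^\star\|^2 .
$$

The definition of $y$ gives $\alpha((1-\alpha)v+\alpha y-x^\star)=y-\bar u$. Since $\alpha^2/\mu=1/(2\lambda)$, the update of $v$ satisfies

$$
\frac\mu4\|v^+-x^\star\|^2\le(1-\alpha)\frac\mu4\|v-x^\star\|^2+\frac{\alpha\mu}4\|y-x^\star\|^2-\langle g,y-\bar u\rangle+\frac{\|g\|^2}{2\lambda}.
$$

Add its expectation to the averaged inequality, and add $\mathbb Ef(w^+)=qf(x)+(1-q)f(w)$. All terms in $g$ and $y$ cancel, and the claim follows. ∎

The remaining lemmas concern the hard instances of Appendix A.

**Lemma 5** (Admissibility). There are absolute constants $c_1,C_2>0$ with the following property. Suppose that $\Lambda\le c_1L$, and that either $\Lambda\le c_1\tau$ or all weights equal $1$. Then Assumptions 1–3 hold, and:

(a) $\varrho\in[0,L]$, both in $\nabla f_i$ and in $\hat g_i$;

(b) $\|\nabla f_i(x)-t_ie\|\le C_2\Lambda R$ for $\|x\|\le3R$;

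(c) $\|\hat g_i-\nabla f_i\|\le\min\{\sigma\sqrt\pi,L\varepsilon\}$, and $\hat g_i=\nabla f_i$ for $\|x\|\ge3R$;

(d) $\|x^\star\|\le8\sqrt N\varepsilon$, and every entry of $U^\top x^\star$ is at least $\xi_0/2$.

*Proof.* For $\|x\|\le3R$ we have $Q_i=O(\Lambda R^2)$, $\|\nabla Q_i\|=O(\Lambda R)$ and $\|\nabla^2Q_i\|\le4\Lambda$. The term $\chi Q_i$ thus has Hessian of norm $O(\Lambda)$, and this Hessian is positive semidefinite outside the shell $2\le s\le3$.

The Hessian of the $\psi$ term has eigenvalues $C_1\Lambda\psi''(s)$ and $C_1\Lambda\psi'(s)/s$. They lie in $[0,6C_1\Lambda]$ and are at least $C_1\Lambda$ on the shell. Taking $C_1$ large and then $c_1$ small proves Assumption 1, (a) and (b).

Since $\|\xi-\hat\xi\|\le\sqrt{Nn}\,\theta$, formula (5) gives (c). The stochastic gradient is unbiased, with variance at most $\|\hat g_i-\nabla f_i\|^2/\pi\le\sigma^2$.

For $\|x\|\le R$, the function $f$ is quadratic. In each copy, compare the minimizer $\xi^\star$ of this quadratic with the constant vector whose entries are $\xi_0$:

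$$
\mu\|\xi^\star\|^2+a\sum_k(\xi_k^\star-\xi_{k-1}^\star)^2\le\mu n\xi_0^2,\qquad \xi^\star_0:=\xi_0 .
$$

Hence $\|\xi^\star\|\le8\varepsilon$, and Cauchy–Schwarz gives $|\xi_k^\star-\xi_0|\le n\xi_0\sqrt{\mu/a}\le\xi_0/2$. The resulting point is inside the ball, so it minimizes the convex function $f$. This proves (d).

Finally, $\|\nabla f(0)\|$ and $\|\nabla f_i(x^\star)-t_ie\|$ are $O(L\sqrt N\varepsilon)$. They meet the bounds in Assumption 3 when $c_0$ is small. Take $H=\mu I$ if $\Lambda\le c_1\tau$. If all weights equal $1$, take $H$ to be the common Hessian on the ball. ∎

**Lemma 6** (Speed limit of plain local training). Take one copy with all weights equal to $1$. Let $P_k$ be the projection orthogonal to $e,u_1,\dots,u_k$. Consider a session $x_{t+1}=x_t-\gamma'\hat g_i(x_t)$ with $\gamma'\le1/L$, whose starting model satisfies $|\langle u_j,x_0\rangle|\le\eta\|P_kx_0\|$ for all $j>k$.

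Let $t_{\rm in}$ be $\gamma'$ times the number of steps taken from the ball $\|x\|\le3R$. At every such step, $\hat\xi_j=0$ whenever

$$
j-k\ge\log_2(6R/\theta)+13a\,t_{\rm in}.
$$

If also $|t_i|\ge\zeta/4$ and $C_2aR\le\zeta/8$, then $t_{\rm in}\le1200R/\zeta+1/L$, however long the session is.

*Proof.* By (5), we can write $x_t=\phi_tP_kx_0+v_t$ with scalars $\phi_t$, where $v_0=x_0-P_kx_0$ and

$$
v_{t+1}=(1-\gamma'\varrho_t)v_t-\gamma'\chi_tU\nabla Q_i(\hat\xi)-\gamma't_ie .
$$

The component of $x_t$ orthogonal to $e$ and $U$ has norm at least $|\phi_t|\|P_kx_0\|\sqrt{1-n\eta^2}\ge|\phi_t|\|P_kx_0\|/2$. Inside the ball, the term $\phi_tP_kx_0$ therefore contributes at most $6R\eta=\theta/2$ to each $\xi_j$ with $j>k$. Consequently $|\hat\xi_j|\le2|\langle u_j,v_t\rangle|$ for these $j$.

Define

$$
M_t=\max\Big\{3R,\ \max_{j>k}2^{j-k}|\langle u_j,v_t\rangle|\Big\},\qquad M_0=3R .
$$

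Inside the ball, $|\hat\xi_j|\le2M_t2^{k-j}$ for all $j\ge k$. Hence, for $j>k$,

$$
|\partial_jQ_i(\hat\xi)|\le a\big(|\hat\xi_{j-1}|+2|\hat\xi_j|+|\hat\xi_{j+1}|\big)\le9aM_t2^{k-j},
$$

with $\hat\xi_0=\xi_0$ and $\hat\xi_{n+1}=0$. By Lemma 5(a), a step from inside the ball multiplies $M_t$ by at most $1+9a\gamma'$, and other steps do not increase it. Thus $M_t\le3R\exp(9at_{\rm in})$. A nonzero $\hat\xi_j$ has modulus above $\theta$, which proves the first claim.

Under the additional conditions, $\zeta/8\le\|\nabla f_i\|\le\zeta$ on the ball, and $\|\hat g_i-\nabla f_i\|\le L\varepsilon\le\zeta/16$. The descent lemma gives

$$
f_i(x_{t+1})\le f_i(x_t)-\frac{\gamma'}2\big(\|\nabla f_i(x_t)\|^2-\|\hat g_i(x_t)-\nabla f_i(x_t)\|^2\big).
$$

So $f_i$ never increases, and it drops by at least $\gamma'\zeta^2/200$ at each step from the ball. Between the first and last visits to the ball it can drop by at most $6R\zeta$. ∎

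To track information, give the server and each client a *level* in each copy, initially $0$. An upload carries the levels its sender had when it began. When it ends, all parties are raised to at least these levels. We call the server's level *public*. Levels grow by one of two rules and are capped at $n$.

- **Rule 1.** A gradient evaluation by client $i$ at level $k$ raises its level to $k+1$ if $\omega_{i,k+1}>0$.
- **Rule 2** (plain clients, in the setting of Lemma 6). A session launched at public level $k$ has level $k+\lceil\log_2(6R/\theta)+13a\bar t\,\rceil$. Here $\bar t$ is an upper bound on $t_{\rm in}$ that depends only on the number of steps.

**Lemma 7** (Hidden directions). Fix a horizon and take $d$ large. Under either rule, a scheduler that succeeds ends with all public levels above $n/2$ with probability at least $1/2$.

*Proof.* With probability at least $0.95$, all of the at most $E$ stochastic gradients equal $\hat g_i$. We may therefore study the run in which they always do. Fix all randomness other than $U$.

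A *pattern* lists the activity of every client in every slot, including session boundaries and batch sizes. There are finitely many patterns, and each determines all levels.

For a fixed pattern, define a censored run that follows it and sets further entries of $\hat\xi$ to zero. Under Rule 1, these are the entries beyond the client's current level. Under Rule 2, they are the entries from the session's uncapped level onward. In this run, everything a party knows is a function of the directions up to its levels.

Let $x$ be a point chosen by a party: a query under Rule 1, a starting model under Rule 2, or the output. Let $P$ project orthogonally to $e$ and to the directions up to that party's levels. Conditionally on these directions, every other column $u$ of $U$ is uniform on the unit sphere of the range of $P$. So $|\langle u,x\rangle|\le\eta\|Px\|$, except with a probability that tends to zero as $d$ grows. For large $d$, this holds for all patterns, points and columns with probability at least $0.95$.

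On this event, censoring changes nothing. Under Rule 1, this is because $3R\eta\le\theta$ and $\hat g_i$ does not depend on $U$ outside radius $3R$. Under Rule 2, it follows from Lemma 6. By induction over slots, the uncensored run equals the censored run of its own pattern.

Suppose that some public level ends at most $n/2$. If $\|\hat x\|>3R$, then $\|\hat x-x^\star\|>\varepsilon$. Otherwise, at least $n/2$ entries of $U^\top\hat x$ have modulus at most $\theta\le\xi_0/4$. Lemma 5(d) then gives $\|\hat x-x^\star\|\ge(\xi_0/4)\sqrt{n/2}>\varepsilon$. The claim follows because $2/3-0.1\ge1/2$. ∎

### B. Proof of Theorem 1

**Accuracy of ProbeRelay.** By Chebyshev's inequality and Lemma 1(c), the truncated run differs from the true run with probability at most

$$
0.01+\frac{\big((T+1)N^2+TJ\big)\nu^2}{(\lambda D)^2}\le0.02 .
$$

Stop the truncated run when $\Phi$ first exceeds $\mu D^2/16=\mu R^2/6400$. Initially, $\Phi_0\le\frac54\cdot10^{-6}\mu R^2$. The error terms in Lemma 4 have total mean $O(T\nu^2/\lambda)=O(\mu\varepsilon^2/C)$. Markov's inequality for the stopped process shows that stopping has probability at most $0.01$.

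Lemma 4 also gives

$$
\mathbb E\big[\Phi_T\mathbf 1_{\text{not stopped}}\big]\le \exp(-\alpha T/2)\,\Phi_0+O(\mu\varepsilon^2/C)\le\mu\varepsilon^2/100 .
$$

Since $\Phi\ge\frac\mu2\|x-x^\star\|^2$, the output is within $\varepsilon$ of $x^\star$ with probability at least $0.95$.

**Cost of the polls.** We have $T=\tilde O(\sqrt{\tau/\mu})$, $cqT=\tilde O(V)$ and $T\sigma^2/\nu^2=\tilde O(Z)$. Also $1/\delta_i'\le1/\delta_i+N/G$. Hence $S_0=\tilde O(\mathcal S)$.

In each round, client $i$ is a representative with probability $1/n_i$. It is polled in step 5 with probability $q\le1/n_i$, and $qT\ge1$. By a Chernoff bound and Lemma 1(b), with probability at least $0.99$ every client spends $\tilde O(\delta_i'S_0)$ units on polls.

Schedule each set of polls greedily, with at most $G$ active at once. It then finishes within its total cost divided by $G$, plus $3S_0/T$ slots. Since $\sum_i\delta_i'\le G$, all polls together take $\tilde O(S_0)$ slots.

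**Cost of the probes.** Maximality of $B$ in (2), together with $B\ge1$, gives $1/(\gamma B)=\tilde O(L/c+\ell)$. Since $n_0=O(\beta^{-1/2})$, the number of probes is

$$
TJ(2n_0+K)=\tilde O\big((\mu\gamma B)^{-1/2}\big)=\tilde O\big(\sqrt{\kappa/c}+\sqrt{\ell/\mu}\big).
$$

At batch size one, each probe costs at most $4c$, so the total is $\tilde O(W)$.

For programmable clients, take $B=1$, for which Lemmas 2–4 still hold. Let one client execute up to $c$ consecutive steps of (3). It then uploads the last two iterates and the running average. Each such piece costs at most $5c$ at batch size one. The total is $O(TJ(c+n_0))=\tilde O(c\sqrt{\tau/\mu}+\sqrt\kappa)$.

In both cases, run the probes or pieces one after another and distribute them in proportion to $\delta_i$. Client $i$ then spends $\tilde O(c+W\delta_i/\sum_j\delta_j)=\tilde O(\delta_i\mathcal S)$ units.

It remains to count the samples beyond batch size one. Since $B\le1/(\mu\gamma)$, we have $M=\tilde O(\kappa)$. The bound on $\varepsilon$ gives

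$$
M(m-1)=\tilde O\Big(\frac{\kappa^2\sigma^2}{\mu^2R^2}\Big)=\tilde O(Z/N^2)=\tilde O\big(\mathcal S\min_i\delta_i\big),
$$

which any client can afford.

Training therefore takes $\tilde O(\mathcal S)$ slots and uses $\tilde O(\delta_i\mathcal S)$ units at client $i$. Since $\delta_i\mathcal S\ge1$, a Chernoff bound shows that a charging period of $\tilde O(\mathcal S)$ slots supplies this energy with probability at least $0.99$. If a time or energy budget is exceeded, the scheduler stops. This proves the upper bound.

**Converse.** Consider a scheduler that succeeds with horizon $S$ and energy cap $E$. We may take $E\le GS$, and we may assume $S\le\mathcal S$. Then $\Gamma=\log_2(6R/\theta)+14$ is $\tilde O(1)$.

The mean energy spent by client $i$ is at most $\delta_iS$. It suffices to prove three claims, each on its own instances.

*Claim 1: with probability at least $1/2$, every client spends $\Omega(V)$ units.*

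Take $N$ copies, $a=c_1\tau/N$ and no tilts. In copy $i$, give the odd links to client $i$ with weight $N$. Give the even links to the other clients with weight $N/(N-1)$.

No client owns two consecutive links. Under Rule 1, no level can therefore exceed the public level by more than one. Each odd public level in copy $i$ requires a separate upload by client $i$. By Lemma 7, every client makes at least $n/4=\Omega(\sqrt{\tau/(N\mu)})$ uploads.

If $a<16\mu$, then $V=O(c)$, and one upload per client is all we must show. Take $f_i(x)=\frac\mu2\|x\|^2-4N\mu\varepsilon\langle u_i,x\rangle$, with random orthonormal $u_i$ and exact gradients. This instance is admissible, and $x^\star=4\varepsilon\sum_iu_i$. The union bound over patterns in Lemma 7 shows that, with probability at least $0.95$, $|\langle u_i,\hat x\rangle|\le\varepsilon\|\hat x\|/R$ for every client $i$ that completes no upload. This is incompatible with $\|\hat x-x^\star\|\le\varepsilon$.

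*Claim 2: with probability at least $1/2$, the time and the total energy are both $\tilde\Omega(W)$.*

We use one copy and treat each term of $W$ separately. Whenever $a<16\mu$ below, the term is $O(c)$ and Claim 1 covers it.

1. *The term $c\sqrt{\tau/\mu}$.* Give the odd links to $\lceil N/2\rceil$ clients and the even links to the rest, with weights at most $3$. Take $a=c_1\tau/3$ and no tilts. Under Rule 1, each unit increase of the public level needs an upload begun after the previous increase. Time and energy are at least $cn/2$.

2. *The term $\sqrt\kappa$.* Take all weights $1$, $a=c_1L$ and no tilts. Under Rule 1, the highest level rises by at most one per slot and per gradient evaluation. Time and energy are at least $n/2$.

3. *The term $\sqrt{c\kappa}$, for plain clients.* Take all weights $1$, $a=c_1L/c$ and no tilts. Use Rule 2 with $\bar t=b/L$ for a $b$-step session. Such a session gains at most $\Gamma(b+c)/c$ levels and costs at least $b+c$ slots and units. Time and energy are at least $cn/(2\Gamma)$.

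4. *The drift term, for plain clients.* Take all weights $1$ and $a=c_2\min\{L,\zeta/R\}$, with $c_2$ a small absolute constant. Give $\lfloor N/2\rfloor$ clients the tilt $-\zeta/2$. Give the others the common tilt that makes the sum zero, which lies in $[\zeta/4,\zeta/2]$. Lemma 6 allows $\bar t=1/a$, so every session gains at most $\Gamma$ levels. Time and energy are at least $cn/(2\Gamma)$. Together with case 1, this gives the term $c\sqrt{\ell/\mu}$.

*Claim 3: $S=\Omega\big(ZN^{-2}\sum_i1/\delta_i\big)$ and $E=\Omega(Z)$.*

In dimension one, compare the two instances $f_i(x)=\frac\mu2x^2\mp\vartheta_ix$, with Gaussian gradient noise of variance $\sigma^2$. Take $\vartheta_i\ge0$ with average $2\mu\varepsilon$. Both instances are admissible, and their minimizers are $\pm2\varepsilon$.

Success forces total variation at least $1/3$ between the two transcripts. By Pinsker's inequality, their relative entropy is at least $2/9$. Each evaluation at client $i$ contributes $2\vartheta_i^2/\sigma^2$ to it.

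Choosing $\vartheta_i$ proportional to $1/\delta_i$ gives

$$
\frac29\le\frac{2S}{\sigma^2}\sum_i\delta_i\vartheta_i^2=\frac{8SN^2}{Z\sum_i1/\delta_i}.
$$

Choosing equal $\vartheta_i$ gives $2/9\le8E/Z$.

Claim 1 yields $S=\Omega(V/\min_i\delta_i)$ and $GS=\Omega(NV)$. Claim 2 yields $S=\tilde\Omega(W)$ and $S\sum_i\delta_i=\tilde\Omega(W)$. Claim 3 yields the remaining two terms of (1). ∎

### C. Proof of Corollary 1

The three claims hold at any finite horizon, and $\Gamma$ depends on the scheduler only through $\log E$. They therefore give $E^\star=\tilde\Omega(NV+W+Z)$.

For the upper bound, configure ProbeRelay with the nominal values $\delta_i=1/N$ and $G=1$, and wait until the batteries hold the energy it needs. For these values, $\mathcal S=O(NV+W+Z)$ and each client spends $\tilde O(\mathcal S/N)$ units.

The second statement follows by substituting $\delta_i=\delta$ in Theorem 1 and using $W/G\le W$. ∎

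### D. Proof of the Remark

By Corollary 1, the only dependence of the training time on $G$ is a term $E^\star/G$. It is dominated by $W+E^\star/(N\delta)$ exactly when $G$ is at least of order $\min\{N\delta,E^\star/W\}$.

Condition (2) gives $B=\tilde O(B^\star)$, so sessions of this length suffice.

If sessions have at most $B'$ steps, repeat case 3 of Claim 2 with $a=c_1L/B'$. Every session then gains at most $\Gamma$ levels, so time and energy are $\tilde\Omega(c\sqrt{\kappa/B'})$. ∎
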